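# Power laws for synchrony in multiple integrate-and-fire spike trains with shared input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synchrony among neurons is commonly assessed by counting joint spikes in short bins and fitting loglinear models. The continuous-time theory of these models supposes that $k$ neurons spike together in a bin of width $\delta$ with probability $O(\delta^k)$. We determine the actual order for integrate-and-fire neurons. Near threshold we allow any bounded adapted drift, which may carry stimulus, history and network effects, together with white noise having a fixed nonsingular correlation matrix. Provided the neurons can approach threshold together, the joint spiking probability is asymptotic to $\Lambda(t)\delta^a$. The exponent $a$ is given by the first Dirichlet eigenvalue of a spherical simplex and depends on the noise correlations alone. We then show that (a) when these correlations are positive, two-way loglinear interactions tend to $+\infty$ and three-way interactions to $-\infty$ as $\delta\to0$, the latter by a sharp eigenvalue inequality for spherical triangles; (b) conditioning on the neurons' own spiking history and on lagged covariates leaves the exponents unchanged; and (c) the noise correlation $c$ of a pair can be estimated from $n$ trials of spike times, with no model for the drift, at the rate $n^{-1/\{2+\pi/\arccos(-c)\}}$, which is minimax over bounded drifts. Under regularity conditions the same exponents govern shot-noise and filtered inputs at bin widths well above the synaptic time scale. For leaky neurons with Gaussian filtered input, they also give the size of the interactions below that scale.

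## 1. Introduction

Neighboring neurons receive many of the same inputs, and they tend to fire at nearly the same moments. An experimenter who records only spike times would like to reason backward from the second fact to the first. The difficulty is that joint spikes also reflect the stimulus, each neuron's recent spiking, and slow changes in the surrounding network. Even at a fixed level of shared input, the correlation between spike counts changes with firing rate [de la Rocha et al. (2007)]. Without some restriction on the model, fine-scale dependence and fluctuating rates cannot be told apart [Amarasingham, Geman and Harrison (2015)].

Kass, Kelly and Loh (2011) approached this problem with time-varying loglinear models, in which stimulus and history enter the main effects and excess synchrony is a history-free interaction. Their passage to continuous time rests on *hierarchical sparsity*: any $k$ neurons spike in the same bin of width $\delta$ with probability $O(\delta^k)$. This raises a question about mechanism. Do neurons that integrate shared input obey that scaling, and is any feature of their synchrony really free of rate and history effects? Here we answer both parts for the integrate-and-fire model. With white-noise input, the scaling fails as soon as two neurons have positively correlated noise. It is replaced by a different power law, whose exponent has the invariance that was sought.

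Much of the earlier theory for integrate-and-fire neurons concerns stationary pairs, treated by linear response [de la Rocha et al. (2007)] or by a series solution of the Fokker–Planck equation [Deniz and Rotter (2017)]. Tchumatchenko et al. (2010) studied level crossings of smooth Gaussian potentials. Common input is also known to produce higher-order interactions [Amari et al. (2003), Leen and Shea-Brown (2013)].

The closest mathematical work gives the joint law of the first passage times of two correlated Wiener processes with zero or constant drift [Iyengar (1985), Metzler (2010), Sacerdote, Tamborrino and Zucca (2016)]. In that case our exponent for pairs can be read from the behavior of the density near the diagonal. The role of spherical eigenvalues in exit from cones is also classical [DeBlassie (1987), Bañuelos and Smits (1997); for random walks, Denisov and Wachtel (2015)]. The contributions here are the law for any number of resetting neurons with arbitrary bounded drift, the sign of the three-way interaction, the minimax rate, and the extension to synaptic input.

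### 1.1. A motivating example

Take three leaky integrate-and-fire neurons responding to a time-varying stimulus, and suppose that half the variance of each neuron's white-noise input comes from a source common to all three. The neurons may differ in threshold and time constant, and may be modulated by network "up" states. The results below give the following orders for the probability of spiking in one bin.

| | One neuron | A given pair | All three |
|---|---|---|---|
| Uncorrelated noise | $\delta$ | $\delta^2$ | $\delta^3$ |
| Half the noise shared | $\delta$ | $\delta^{7/4}$ | $\delta^{2.41\ldots}$ |

The last entry uses the numerical value $5.159$ of the first eigenvalue of the spherical triangle with all angles $2\pi/3$ [Ratzkin and Treibergs (2008); see also Bogosel et al. (2020)].

The ratio of observed to expected coincidences for a pair thus grows like $\delta^{-1/4}$ and has no continuous-time limit. A model with only two-way interactions predicts triple spikes with probability of order $\delta^{9/4}$, which is too large. The stimulus and the up states affect the constants multiplying these powers, but not the powers.

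### 1.2. Overview of approach

We observe neurons $1,\ldots,\nu$ on $[0,T)$. For a nonempty set $S$ of $k$ neurons, let $A_S(t,\delta)$ be the event that every neuron in $S$ spikes in $[t,t+\delta)$.

The distances of these neurons from threshold form a point in a $k$-dimensional orthant. For $A_S(t,\delta)$ to occur, that point must come within about $\sqrt\delta$ of the vertex without touching a face on the way. Over a short time $r$ the noise moves it by about $\sqrt r$, while all other effects move it by $O(r)$. The cost of the final approach is therefore set by the noise alone. The main technical task is to prove this with a quantitative error bound when the drift is neither smooth nor Markovian.

Section 2 describes the statistical quantities and Section 3 the model. Marginal and conditional results are in Sections 4 and 5, and Section 6 treats synaptic input. Section 7 discusses limitations. The proofs of the theorems are collected in the Appendix.

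## 2. Methodology

### 2.1. Loglinear models and bin width

As in Kass, Kelly and Loh (2011), define coefficients $\zeta_S$ recursively by

$$P(A_S(t,\delta))=\delta^{|S|}\prod_{\varnothing\ne\Xi\subseteq S}\zeta_\Xi(t,\delta). \tag{1}$$

For $|S|\ge2$, $\log\zeta_S$ is the interaction among the neurons in $S$. For a pair, $\zeta_S$ is the joint spiking probability divided by its value under independence. The two-way interaction model sets $\zeta_S=1$ for $|S|\ge3$.

Suppose each $P(A_\Xi(t,\delta))$ is asymptotic to a positive multiple of $\delta^{a_\Xi}$. Inverting (1) shows that $\zeta_S$ is asymptotic to a positive multiple of $\delta^{e_S}$, where

$$e_S=\sum_{\varnothing\ne\Xi\subseteq S}(-1)^{|S\setminus\Xi|}(a_\Xi-|\Xi|). \tag{2}$$

Thus $e_S$ is the limiting slope of the interaction plotted against $\log\delta$. We propose this slope as the measure of synchrony.

### 2.2. Estimating shared input for $\nu=2$

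Suppose there are $n$ independent, identically distributed trials. For $j\ge1$, divide $[T/2,T)$ into bins of width $\delta_j=T2^{-j}$. (The start of the trial is omitted only to avoid assumptions on the initial state.) Let $N_j$ be the number of bins, totaled over trials, in which both neurons spike. Let $J$ be the largest $j$ with $N_j\ge2^j$, and put

$$\hat p=2\log_2\frac{N_J}{N_{J+1}},\qquad \hat c=-\cos\frac{\pi}{\hat p}. \tag{3}$$

We set $\hat c=0$ if $J$ does not exist or $\hat p\notin(1,\infty)$. No intensity function is fitted, and the data choose the bin width. Section 4.3 shows that $\hat c$ estimates the correlation of the input noise.

## 3. An integrate-and-fire framework

Let $Y^i_t$ be the distance of neuron $i$ from threshold at time $t$, in units of its noise amplitude. All processes are adapted to a filtration $(\mathcal F_t)$, which may contain unobserved activity.

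*Condition* (I). Each $Y^i$ is strictly positive and right continuous with left limits. Neuron $i$ spikes at the times $s>0$ with $Y^i_{s-}=0$, and $Y^i$ is continuous at all other times. There is a refractory period $\theta>0$ such that a spike at $s$ implies $Y^i\ge1$ on $[s,s+\theta]$.

We call neuron $i$ *near threshold* when $Y^i<1$. The value 1 only fixes the units. We say that $Y$ is *driven by* $Z$ if $Y^i$ and $Z^i$ have the same increments on every interval during which neuron $i$ is near threshold.

*Condition* (II). $Y$ is driven by $Z_t=\int_0^tb_s\,ds+W_t$. Here $W$ is an $(\mathcal F_t)$-Brownian motion whose covariance is a nonsingular correlation matrix $R=(c_{ij})$, and $b$ is progressively measurable with $|b^i_t|\le K$ for a constant $K>0$.

Nothing further is assumed away from threshold, and the drift may depend on the entire past. The conditions cover the leaky model with a refractory period. They also allow nonlinear membrane currents, stimuli, adaptation, network states and recurrent synaptic currents, provided these are bounded near threshold.

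We call $S$ *accessible* at $t$ if, for some $s<t$, there is positive probability that all neurons in $S$ are near threshold at time $s$.

To define the exponents, fix $S$ with $|S|=k$. Let $R_S$ be the corresponding submatrix of $R$, and write

$$\mathcal O=(0,\infty)^k,\qquad \|y\|^2=y^{\mathsf T}R_S^{-1}y,\qquad \mathcal L=\tfrac12\sum_{i,j\in S}c_{ij}\partial_i\partial_j .$$

For $k\ge2$, the cone $R_S^{-1/2}\mathcal O$ meets the unit sphere in a simplex with dihedral angles $\arccos(-c_{ij})$. Let $\lambda_S$ be the first Dirichlet eigenvalue of this simplex, and define $p_S>0$ and $a_S$ by

$$p_S(p_S+k-2)=\lambda_S,\qquad a_S=\frac{k+p_S}{2}. \tag{4}$$

The first eigenfunction extends to a positive function $h_S$ on $\mathcal O$, homogeneous of degree $p_S$, with $\mathcal Lh_S=0$ and zero boundary values. For $k=1$ take $h_S(y)=y$ and $p_S=a_S=1$. For a pair,

$$p_{ij}=p(c_{ij}),\qquad p(c)=\frac{\pi}{\arccos(-c)} . \tag{5}$$

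The following result is due to DeBlassie (1987) and Bañuelos and Smits (1997).

**Proposition 1.** *There is a constant $C_S>0$ such that, for each $y\in\mathcal O$, the probability that $y+(W^i)_{i\in S}$ remains in $\mathcal O$ up to time $s$ is asymptotic to $C_Sh_S(y)s^{-p_S/2}$ as $s\to\infty$.*

In particular, $h_S$ is nondecreasing in each coordinate.

## 4. Theoretical results: Marginal methods

### 4.1. The power law

**Theorem 1.** *Suppose conditions* (I) *and* (II) *hold, and let $0<t_0<T$. For each $S$ there are a function $\Lambda_S\ge0$ and constants $\beta>0$ and $C$ such that $\Lambda_S\le C$ on $[t_0,T]$ and*

$$\bigl|P(A_S(t,\delta))-\Lambda_S(t')\,\delta^{a_S}\bigr|\le C\delta^{a_S+\beta}\qquad\forall\, t_0\le t\le t'\le t+\delta\le T. \tag{6}$$

*If $S$ is accessible at $t$, then $\Lambda_S(t)>0$. The constants depend only on $R_S$, $K$, $t_0$ and $T$. For $|S|\le2$ we may take $\beta=1/2$, with $C$ uniform over correlations in a compact subset of $(-1,1)$.*

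**Corollary 1.** *Suppose in addition that $S$ is accessible at $t$. Then $\delta^{-e_S}\zeta_S(t,\delta)$ has a finite positive limit as $\delta\to0$. For a pair, $e_{ij}=p(c_{ij})/2-1$. Hence $\log\zeta_{ij}$ tends to $+\infty$, a finite limit or $-\infty$ according as $c_{ij}$ is positive, zero or negative.*

When $c_{ij}>0$ we have $3/2<a_{ij}<2$. Exactly simultaneous spikes then have probability zero, yet hierarchical sparsity fails. There is no conflict with the theorems of Kass, Kelly and Loh (2011), whose smoothness assumptions on the conditional intensity must fail for such a pair. Corollary 1 also shows that the law of the spike trains determines $c_{ij}$ for every accessible pair, whatever the drift.

### 4.2. Three-way and higher-order interactions

For three neurons, (2) gives $2e_{123}=p_{123}-p_{12}-p_{13}-p_{23}+3$. No general formula is known for the first eigenvalue of a spherical triangle [Bogosel et al. (2020)], but the sign of this combination can be determined.

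**Theorem 2.** *Suppose the off-diagonal entries $c_{12},c_{13},c_{23}$ of a nonsingular correlation matrix are all nonnegative or all nonpositive. Then*

$$p_{123}\ge p_{12}+p_{13}+p_{23}-3, \tag{7}$$

*with equality if and only if at least two of the entries vanish.*

In geometric terms, consider a spherical triangle whose angles $\alpha_1,\alpha_2,\alpha_3\in(0,\pi)$ are all at least $\pi/2$, or all at most $\pi/2$. Its first Dirichlet eigenvalue is at least $q(q+1)$, where $q=\sum_i\pi/\alpha_i-3$.

**Corollary 2.** *Suppose conditions* (I) *and* (II) *hold, $\{1,2,3\}$ is accessible at $t$, and the three noise correlations are nonnegative with at least two positive. Then $\log\zeta_{123}(t,\delta)\to-\infty$ as $\delta\to0$. The two-way interaction model overpredicts triple spikes by a factor of order $\delta^{-e_{123}}$.*

Negative three-way interactions have been reported in cortical and hippocampal recordings [Ohiorhenuan and Victor (2011), Shimazaki et al. (2015)]. In the present model, shared noise forces this sign at fine resolution, and no bounded drift can reverse it.

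Nor does any fixed order of interaction suffice for all population sizes. Suppose all correlations equal $c\in(0,1)$, and write $p_{(k)}$ and $e_{(k)}$ for sets of size $k$. Conditioning on the common component of the noise and applying Jensen's inequality in Proposition 1 gives $0<p_{(k)}\le k$. If only finitely many $e_{(j)}$ were nonzero, then $p_{(k)}-k=2\sum_{j\ge2}\binom kje_{(j)}$ would be a polynomial in $k$, of at most linear growth, vanishing at 0 and 1. It would be identically zero, contradicting $p_{(2)}<2$. So the interactions diverge at infinitely many orders.

The departure from hierarchical sparsity can be large. For $c=1/2$, the Brownian pursuit theorem of Li and Shao (2002) states that $p_{(k)}/2\sim(\log k)/4$. The exponent $a_S$ is then asymptotic to $k/2$.

### 4.3. Case of $\nu=2$ neurons: The minimax rate

Fix $T$, $\theta$, $K$ and $\lambda_0>0$. Let $\mathcal M(c)$ be the class of two-neuron models satisfying conditions (I) and (II) with $c_{12}=c$ and $\int_{T/2}^T\Lambda_{12}(t)\,dt\ge\lambda_0$. The last requirement ensures a supply of joint spikes. Put

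$$r_n(c)=n^{-1/\{2+p(c)\}} .$$

**Theorem 3.** (a) *For every compact $\mathcal C\subset(-1,1)$, the estimator* (3) *satisfies*

$$\lim_{x\to\infty}\limsup_{n\to\infty}\ \sup_{c\in\mathcal C}\ \sup_{P\in\mathcal M(c)}P\bigl(|\hat c-c|>x\,r_n(c)\bigr)=0 .$$

(b) *Let $c\in(-1,1)$, and let $\lambda_0$ be sufficiently small, depending on $c$ and $T$. There is $\varepsilon>0$ such that, with $c_n=c+\varepsilon r_n(c)$ and $n$ large, every estimator $\tilde c$ based on the exact spike times in $n$ trials satisfies*

$$\max_{c'\in\{c,c_n\}}\ \sup_{P\in\mathcal M(c')}P\bigl(|\tilde c-c'|\ge\varepsilon r_n(c)/2\bigr)\ge\tfrac14 .$$

The optimal rate depends on the parameter being estimated. It is $n^{-1/4}$ at $c=0$ and $n^{-2/7}$ at $c=1/2$, and the exponent approaches $1/3$ as $c\to1$. The estimator (3) attains it without knowledge of $c$ or $K$.

## 5. Theoretical results: Conditional methods

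Fix $s<t$ and a $\sigma$-field $\mathcal G\subseteq\mathcal F_s$, representing any covariates available by time $s$, such as lagged population activity. For $u>s$, let $\mathcal H^S_u$ be generated by $\mathcal G$ and the spike times in $[0,u)$ of the neurons in $S$.

Define conditional coefficients $\zeta_S^H$ by (1), with $P(A_S(t,\delta)\mid\mathcal H^S_t)$ on the left. For a pair this has the form used in Section 2.2 of Kass, Kelly and Loh (2011), with each main effect conditioned on that neuron's own history. Let $B_S$ be the event that, given $\mathcal H^S_t$, there is positive probability that all neurons in $S$ are near threshold at $t$.

**Theorem 4.** *Suppose conditions* (I) *and* (II) *hold. As $\delta\to0$, $\delta^{-a_S}P(A_S(t,\delta)\mid\mathcal H^S_t)$ converges in probability to a finite limit, which is almost surely positive on $B_S$. Consequently, on $B_S$, $\log\zeta^H_S(t,\delta)-e_S\log\delta$ converges in probability to a finite limit.*

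This gives a precise sense in which interactions do not depend on history. Conditioning may change the intercept of the plot against $\log\delta$, but marginal and conditional analyses have the same slope.

## 6. Theoretical results: Synaptic input

White noise idealizes a stream of small, brief synaptic events. We now consider a family of models indexed by a synaptic time scale $\tau\to0$, with all other constants independent of $\tau$. Fix $S$ with $|S|=k$ and $t\in(0,T)$.

*Condition* (III). $Y$ is driven by $Z_u=\int_0^ub_s\,ds+M_u+D_u$, where $|b^i|\le K$ and the following hold.

1. $M$ is a martingale with jumps of size at most $K\sqrt\tau$, and $d\langle M^i,M^j\rangle_s=c_{ij}\sigma^i_s\sigma^j_s\,ds$ with $R=(c_{ij})$ as before.
2. $K^{-1}\le\sigma^i\le K$, and $E(|\sigma_{s'}-\sigma_s|\mid\mathcal F_s)\le\omega(s'-s+\tau)$ for $s<s'$, where $\omega(0+)=0$.
3. $P(\sup_{[0,T]}|D|>\tau^{1/2-\eta})=o(\tau^N)$ for all $\eta,N>0$.

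This allows Poisson shot noise, random changes of gain, and synaptic filtering, which enters through $D$.

*Condition* (IV). There are $s<t$ and $x>0$ such that $P(x\le Y^i_s\le1-x\ \ \forall i\in S)\ge x$ for all small $\tau$.

**Theorem 5.** *Suppose conditions* (I), (III) *and* (IV) *hold, and fix $\varepsilon>0$. As $\delta\to0$ with $\tau\le\delta^{1+\varepsilon}$,*

$$P(A_S(t,\delta))=\delta^{a_S+o(1)} .$$

Below the synaptic time scale the details of the input matter. We treat the leaky model with exponentially filtered Gaussian input.

*Condition* (V). Near threshold,

$$\frac{dY^i_u}{du}=\mu^i_u-g_iY^i_u+I^i_u,\qquad \tau\,dI_u=-I_u\,du+dW_u, \tag{8}$$

where $W$ is as in condition (II), $I$ is stationary, the $g_i$ are constants, and the path $\mu$ is $\mathcal F_0$-measurable with $|\mu^i|\le K$.

This is the case $M=W$, $D=-\tau(I-I_0)$ of condition (III), with a larger $K$.

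**Theorem 6.** *Suppose conditions* (I), (IV) *and* (V) *hold, and fix $N>1$. As $\delta,\tau\to0$ with $\delta\ge\tau^N$,*

$$P(A_S(t,\delta))=\delta^k\max(\delta,\tau)^{a_S-k+o(1)},\qquad \zeta_S(t,\delta)=\max(\delta,\tau)^{e_S+o(1)} .$$

So in this model the $\delta^k$ scaling returns, to logarithmic accuracy, once the bins are shorter than $\tau$. The interactions level off at the powers $\tau^{e_S}$, with the signs found in Section 4.

## 7. Discussion

Loglinear analysis seeks to separate synchrony from stimulus, history and network effects. For integrate-and-fire neurons with white-noise input, the separation is between an exponent and a constant. Shared noise determines the exponent, and every bounded influence on the drift is confined to the constant. Interactions reported at a single bin width combine the two, so it may be informative to report them at several widths.

The results are asymptotic, and we have not applied them to recordings. The power law requires bins that are long compared with the synaptic time scale and short compared with the time over which the drift matters. That range may be narrow in real neurons. We have also assumed a sharp threshold and a fixed noise correlation matrix, and we have excluded instantaneous synapses of fixed strength.

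Theorem 3 is proved only for white noise. Its lower bound uses the full freedom of condition (II), so faster rates may be possible when the drift has a known form. We have not determined the sign of $e_{123}$ for correlations of mixed sign, or the signs of the exponents of order four and higher.

## Appendix

Fix $S$, drop it from the notation, and let $Y$, $Z$ and $W$ denote the coordinates in $S$. Normalize $h(\mathbf 1)=1$, where $\mathbf 1=(1,\ldots,1)$. The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line. Define

$$\varphi_v(y)=v^{-k/2-p}h(y)e^{-\|y\|^2/2v},\qquad \Gamma_v(y)=v^{-a}e^{-\kappa|y|^2/v}.$$

The constant $\kappa$ in $\Gamma_v$ may also change. Euler's identity $y\cdot\nabla h=ph$ gives $\partial_v\varphi_v=\mathcal L\varphi_v$. Moreover, $\varphi_v+v|\partial_v\varphi_v|\le C\Gamma_v$. Let $\mathcal P_s$ be the semigroup of $W$ killed on leaving $\mathcal O$.

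**Lemma 1.** *Let $0<s\le v$, $|f|\le\Gamma_v$ and $u(s',\cdot)=\mathcal P_{s'-s/2}f$. Then $|\nabla u(s,\cdot)|\le Cs^{-1/2}\Gamma_v$.*

*Proof.* The killed kernel is at most that of the half-space $\{y_i>0\}$, which is given by reflection. Hence $|u(s',y)|\le C\min(1,y_i/\sqrt s)\,\Gamma_v(y)$ for each $i$ and $3s/4\le s'\le s$. Apply the interior gradient estimate for the heat equation on a parabolic cylinder of radius $\frac12\min(\sqrt s,\min_iy_i)$. ∎

In particular, $|\nabla\varphi_v|\le Cv^{-1/2}\Gamma_v$, and $\nabla h$ is bounded on bounded sets.

Let $p'>p$ be the degree obtained in (4) from the second Dirichlet eigenvalue, and put $\gamma=\min\{1,(p'-p)/2\}$. For $k=1$ put $\gamma=1$. For $k=2$ we have $p'=2p$ and $p>1$, so $\gamma>1/2$.

**Lemma 2.** *Suppose $0\le F\le C\Gamma_1$ and $\int_{\mathcal O}F>0$. Then $\mathcal P_sF\le C\Gamma_{1+s}$ for $s\ge0$, and there is $m>0$ such that*

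$$|\mathcal P_sF-m\varphi_s|\le Cs^{-\gamma}\Gamma_s\qquad\forall s\ge1 .$$

*Proof.* Define $\varphi^{(j)}_v$ like $\varphi_v$, using the $j$th Dirichlet eigenfunction and its degree $p^{(j)}$. The function $\partial_v^l\varphi^{(j)}_v$ is a constant multiple of $v^{-l}\varphi^{(j)}_v$ times the Laguerre polynomial of degree $l$ and index $p^{(j)}+k/2-1$, evaluated at $\|y\|^2/2v$. For fixed $v$, these functions therefore form an orthogonal basis for the norm

$$|f|_v^2=v^{2a-k/2}\int_{\mathcal O}f(y)^2e^{\|y\|^2/2v}\,dy .$$

Their norms are proportional to $v^{-l-(p^{(j)}-p)/2}$, and $\mathcal P_s$ acts on them by replacing $v$ with $v+s$.

Choose $v_0$ with $|F|_{v_0}<\infty$ and expand $F$. The coefficient $m$ of $\varphi_{v_0}$ is a positive multiple of $\int Fh$. For $s\ge1$ and $v=v_0+s/2$, the function $f=\mathcal P_{s/2}F-m\varphi_v$ satisfies $|f|_v\le Cs^{-\gamma}$. Bounding the killed kernel by the free kernel and using the Cauchy–Schwarz inequality,

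$$|\mathcal P_{s/2}f(y)|\le v^{-a+k/4}|f|_v\Bigl(Cs^{-k}\int e^{-2\|x-y\|^2/s-\|x\|^2/2v}\,dx\Bigr)^{1/2}\le Cs^{-\gamma}\Gamma_s(y).$$

Since $|\varphi_{v_0+s}-\varphi_s|\le Cs^{-1}\Gamma_s$, the second assertion follows. It implies the first for $s\ge1$, and the free kernel gives the first for $s\le1$. ∎

We use Itô's formula in a localized form. Fix a smooth function $0\le\chi\le1$ on $\bar{\mathcal O}$ that equals 1 when $\max_iy_i\le1/2$ and 0 when $\max_iy_i\ge3/4$. Let $G(s,y)\ge0$ be smooth for $y\in\mathcal O$ and continuous up to the boundary, with gradient bounded on the support of $\chi$. Then

$$d(\chi G)(s,Y_s)=\{\chi\,(\partial_s+\mathcal L+b_s\cdot\nabla)G+\mathcal RG\}(s,Y_s)\,ds+d(\text{martingale})+\text{jumps}. \tag{9}$$

Here $\mathcal RG$ collects the terms containing derivatives of $\chi$. It is bounded by $C(G+|\nabla G|)$ and vanishes unless $1/2\le\max_iy_i\le3/4$. The jumps occur at spikes, where $\chi G$ drops to zero. They are nonpositive, and they vanish if $G=0$ on $\partial\mathcal O$.

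To obtain (9), apply the usual formula from each time at which $\max_iY^i\le3/4$ until $\max_iY^i$ next reaches $7/8$ or more. There are finitely many such intervals, $dY=dZ$ within them, and $\chi(Y)=0$ outside them.

**Lemma 3.** *There is $r_*>0$ such that, for $r\le\min(r_*,t)$,*

$$E\,\Gamma_v(Y_t)\le Cr^{-a}\qquad\forall v>0, \tag{10}$$

*and, on the event $Y_{t-r}\in\sqrt r\,[1,2]^k$,*

$$E[\varphi_v(Y_t)\mid\mathcal F_{t-r}]\ge\kappa r^{-a}\qquad\forall\, 0<v\le r. \tag{11}$$

*Proof.* Let $v\le r$ and $\ell(y)=K\mathbf 1^{\mathsf T}R^{-1}y$. For each choice of sign define

$$\psi^\pm(s,y)=\varphi_V(y)\exp\{\pm(C_2\sqrt V-\ell(y))\},\qquad V'(s)=1\pm C_1\sqrt V,\quad V(0)=v .$$

Since $R\nabla\ell=K\mathbf 1$,

$$\frac{(\mathcal L+b\cdot\nabla)\psi^\pm}{\psi^\pm}=\partial_V\log\varphi_V+(b\mp K\mathbf 1)\cdot\Bigl(\nabla\log h-\frac{R^{-1}y}{V}\Bigr)+O(1).$$

The term containing $\nabla\log h$ is unbounded, but it has a definite sign because $h$ is nondecreasing in each coordinate. Hence, for $V\le1$,

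$$\pm\Bigl\{\frac{(\mathcal L+b\cdot\nabla)\psi^\pm}{\psi^\pm}-\partial_V\log\varphi_V\Bigr\}\le C\bigl(\|y\|^2V^{-3/2}+V^{-1/2}\bigr).$$

On the other hand,

$$\pm\{\partial_s\log\psi^\pm-\partial_V\log\varphi_V\}=\tfrac12C_1\|y\|^2V^{-3/2}+\{\tfrac12C_2V'-C_1(k/2+p)\}V^{-1/2}.$$

Take $C_1=2C$. Then take $r_*$ so small that $V\le1$ and $1/2\le V'\le3/2$ for $s\le r_*$, and finally take $C_2$ large. This gives $\pm(\partial_s-\mathcal L-b\cdot\nabla)\psi^\pm\ge0$ for every admissible value of $b$.

Apply (9) on $[t-r,t]$ to $G(s,y)=\psi^-(t-s,y)$. There are no jumps, and $|\mathcal RG|\le CV^{-C}e^{-\kappa/V}\le C$. On the stated event we obtain

$$E[\chi(Y_t)\psi^-(0,Y_t)\mid\mathcal F_{t-r}]\ge\kappa r^{-a}-Cr .$$

As $\chi\psi^-(0,\cdot)\le C\varphi_v$, this proves (11) for small $r_*$.

Next use $G(s,y)=\psi^+(t-s,y+\sqrt v\,\mathbf 1)$. The jumps are nonpositive, so $E(\chi G)(t,Y_t)\le Cr^{-a}$. If $|y|\le\sqrt v$, then $(\chi G)(t,y)\ge\kappa v^{-a}$. Thus

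$$P(|Y_t|\le\sqrt v)\le C(v/r)^a .$$

This is trivial for $v>r$, and integrating it gives (10). ∎

Applied to one neuron at times increasing to $t$, the last display shows that a spike at a given time $t$ has probability zero.

**Proof of Theorem 1.** Let $r=\min(r_*,t_0/2)$. We may assume $\delta\le r/4$. Let $F(y)$ be the probability that every coordinate of $y+W$ reaches zero before time 1, and put

$$u_\delta(s,y)=\delta^{-a}(\mathcal P_{s/\delta}F)(y/\sqrt\delta).$$

We first remove the drift inside the bin. Except with probability $Ce^{-\kappa/\delta}$, each $Z^i$ oscillates by less than $1/2$ there. In that case $A(t,\delta)$ is impossible if $\max_iY^i_t>1/2$. If $\max_iY^i_t\le1/2$, it is the event that every coordinate of $Y_t+Z-Z_t$ reaches zero in the bin.

The Girsanov density for the bin differs from 1 by at most $C\sqrt\delta$ in conditional $L^2$ norm. By the Cauchy–Schwarz inequality, the conditional probability of the last event differs from $F(Y_t/\sqrt\delta)$ by at most

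$$C\sqrt\delta\,F(Y_t/\sqrt\delta)^{1/2}\le C\delta^{a+1/2}\Gamma_\delta(Y_t).$$

Using (10),

$$\delta^{-a}P(A(t,\delta))=E(\chi u_\delta)(0,Y_t)+O(\sqrt\delta). \tag{12}$$

Write $\mathcal DG=\chi\,b\cdot\nabla G+\mathcal RG$, so that $|\mathcal DG|\le C(|G|+|\nabla G|)$. Lemmas 1 and 2 give $u_\delta+\sqrt s\,|\nabla u_\delta|\le C\Gamma_{s+\delta}$. Apply (9) from $t-r$ up to a time increasing to $t$. We obtain

$$E(\chi u_\delta)(0,Y_t)=E(\chi u_\delta)(r,Y_{t-r})+\int_0^rE\,\mathcal Du_\delta(s,Y_{t-s})\,ds, \tag{13}$$

and by (10) the integrand is at most $Cs^{-1/2}$ in absolute value.

Put $\epsilon=t'-t\in[0,\delta]$. The same calculation on $[t-r,t']$, with terminal function $\varphi_v$, has an integrand bounded by $C(s+\epsilon)^{-1/2}$ uniformly in $v$. Also $(1-\chi)\varphi_v\to0$ uniformly as $v\to0$. By dominated convergence, the limit

$$\Lambda(t')=m\lim_{v\to0}E\varphi_v(Y_{t'})$$

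exists, where $m$ is the constant of Lemma 2, and

$$\Lambda(t')=mE(\chi\varphi_{r+\epsilon})(Y_{t-r})+m\int_{-\epsilon}^rE\,\mathcal D\varphi_{s+\epsilon}(Y_{t-s})\,ds. \tag{14}$$

By (10), $\Lambda(t')\le C$.

For $s\ge2\delta$, Lemmas 1 and 2 show that $d=u_\delta(s,\cdot)-m\varphi_{s+\epsilon}$ satisfies $|d|+\sqrt s\,|\nabla d|\le C(\delta/s)^\gamma\Gamma_s$. By (10), the expressions (13) and (14) therefore differ by at most

$$C\Bigl\{\delta^\gamma+\sqrt\delta+\int_{2\delta}^rs^{-1/2}(\delta/s)^\gamma\,ds\Bigr\}.$$

With (12) this proves (6), where $\beta=1/2$ if $\gamma>1/2$, and otherwise $\beta$ is any number in $(0,\gamma)$. For $k=2$, the quantities $h$, $p$, $\gamma$, $m$ and $R^{-1}$ vary continuously with $c$, which gives the stated uniformity.

Finally, suppose $Y_s\in(0,1)^k$ with positive probability for some $s<t$, and take a small $r<t-s$. Given $\mathcal F_s$, the law of the increments of $Z$ up to time $t$ is equivalent to that of $W$. So with positive probability $Y$ closely follows the segment from $Y_s$ to $\frac32\sqrt r\,\mathbf 1$, and $Y_{t-r}\in\sqrt r\,[1,2]^k$. Then (11) gives $\Lambda(t)>0$. ∎

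**Proof of Theorem 2.** We use the test function

$$u=\frac{h_{12}h_{13}h_{23}}{y_1y_2y_3},$$

which has the form of the two-way interaction model (Kirkwood's superposition). It is positive and homogeneous of degree $q=p_{12}+p_{13}+p_{23}-3>0$. If two correlations vanish, then $u$ is a multiple of $h_{123}$ and equality holds. Assume from now on that at least two are nonzero.

We first record two facts about a pair with correlation $c$. Let $\alpha=\arccos(-c)$ and $p=\pi/\alpha$. In the coordinates $y_1=\varrho\sin\vartheta$, $y_2=\varrho\sin(\alpha-\vartheta)$, $0<\vartheta<\alpha$, we may take $h=\varrho^p\sin p\vartheta$. The derivatives with respect to $\varrho\cos\vartheta$ and $\varrho\sin\vartheta$ are $\sin\alpha\,\partial_2$ and $\partial_1+c\partial_2$. Hence

$$\sin^2\!\alpha\ \partial_2^2h=p(p-1)\varrho^{p-2}\sin\{(p-2)\vartheta\},$$

$$y_1(\partial_1+c\partial_2)h-h=p(2-p)\varrho^p\int_0^\vartheta\sin\{(p-1)x\}\sin x\,dx .$$

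Since $|p-2|\alpha<\pi$ and $0<(p-1)\alpha<\pi$, the first expression has the sign of $-c$ and the second has the sign of $c$.

Put $w_{ij}=\partial_i\log h_{ij}$ and $x_{ij}=1/y_i-w_{ij}$. By the first identity and symmetry, $h_{ij}$ is strictly concave in $y_i$ if $c_{ij}>0$ and strictly convex if $c_{ij}<0$. It vanishes at $y_i=0$, so $x_{ij}$ has the sign of $c_{ij}$. By the second identity, so does $c_{ij}w_{ji}-x_{ij}$. Thus

$$x_{ij}\ \text{lies between}\ 0\ \text{and}\ c_{ij}w_{ji},\ \text{strictly if}\ c_{ij}\ne0. \tag{15}$$

Euler's identity gives $y_ix_{ij}+y_jx_{ji}=d_{ij}$, where $d_{ij}=2-p_{ij}$. Below, $(i,j,l)$ denotes a permutation of $(1,2,3)$.

Suppose first that $d_{ij}+d_{il}\ge1$ for some $i$. Then $q=p_{jl}+1-d_{ij}-d_{il}\le p_{jl}$. The triangle is a proper part of the lune determined by $y_j,y_l>0$, whose positive harmonic function has degree $p_{jl}$. Strict domain monotonicity gives $p_{123}>p_{jl}\ge q$.

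Suppose now that $d_{ij}+d_{il}<1$ for every $i$. Then

$$y_i(w_{ij}-x_{il})=1-y_ix_{ij}-y_ix_{il}>0. \tag{16}$$

Indeed, $y_ix_{ij}\le d_{ij}$ for nonnegative correlations, and $x_{ij}\le0$ for nonpositive ones. We have $\partial_i\log u=1/y_i-x_{ij}-x_{il}$. Expand $\mathcal Lu/u$ in the first and second derivatives of $\log u$, and use $\mathcal Lh_{ij}=0$ to eliminate the second derivatives. The terms involving only one pair cancel, leaving

$$\frac{\mathcal Lu}{u}=\sum_{(i,j,l)}\Bigl\{\tfrac12x_{ji}x_{jl}+\tfrac12c_{ij}x_{il}x_{jl}-c_{ij}w_{ij}x_{jl}\Bigr\}.$$

Because the correlations have a common sign, (15) gives $x_{ji}x_{jl}\le c_{ij}w_{ij}x_{jl}$. Therefore

$$\frac{\mathcal Lu}{u}\le-\frac12\sum_{(i,j,l)}c_{ij}x_{jl}\,(w_{ij}-x_{il})<0 .$$

The last step uses (16), together with the fact that every $c_{ij}x_{jl}$ is nonnegative and at least one is positive.

On the spherical triangle this says that $-\Delta u/u>q(q+1)$, where $\Delta$ is the spherical Laplacian. We finish with the argument of Barta (1937). For smooth compactly supported $f$,

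$$\int|\nabla f|^2-\int\frac{-\Delta u}{u}f^2=\int u^2|\nabla(f/u)|^2\ge0 .$$

By approximation and Fatou's lemma, the left side is also nonnegative for the first eigenfunction. Hence $p_{123}(p_{123}+1)>q(q+1)$. ∎

**Proof of Theorem 3.** (a) Write $p=p(c)$ and $\bar\Lambda=\int_{T/2}^T\Lambda(t)\,dt\in[\lambda_0,C]$. Averaging (6) over $t'$ in each bin and summing gives

$$EN_j=n\delta_j^{p/2}\{\bar\Lambda+O(\delta_j^{1/2})\}.$$

One trial contributes at most $T/\theta+1$ to $N_j$, so $\operatorname{Var}N_j\le C\,EN_j$.

Define the real number $j_0$ by $2^{j_0(1+p/2)}=n$. For large $j$, $EN_j/2^j$ is of exact order $2^{(j_0-j)(1+p/2)}$. Markov's inequality gives $P(J>j_0+l)\le C2^{-l}$. For large fixed $l$, Chebyshev's inequality gives $P(J<\lfloor j_0-l\rfloor)\to0$. For each of the boundedly many $j$ with $|j-j_0|\le l+1$,

$$N_j=n\delta_j^{p/2}\bar\Lambda\,\{1+O_P(2^{-j_0/2})\}.$$

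Since $2^{-j_0/2}=r_n(c)$, it follows that $\hat p-p=O_P(r_n(c))$. All bounds are uniform, and $p\mapsto-\cos(\pi/p)$ is Lipschitz on $(1,\infty)$.

(b) Let $P_c$ be the following model. The density of $Y_0$ is proportional to $\varphi_1$. Each $Y^i$ equals $Y^i_0+W^i$ until it reaches zero, at time $T_i$, and equals 1 afterward. Put

$$v=1+\min(T_1,T_2),\qquad w=|T_1-T_2|/v .$$

Before the first spike, the density of $Y_s$ is a fixed multiple of $\varphi_{1+s}$. Its flux through either face, when the other neuron is at distance $y$ from threshold, is proportional to $v^{-1-p}y^{p-1}\exp[-y^2/\{2v(1-c^2)\}]$. The remaining waiting time $x$ has density proportional to $yx^{-3/2}e^{-y^2/2x}$. Integrating over $y$ shows that $(v,w)$ has density

$$f_c(v,w)\propto v^{-1-p/2}\,w^{-3/2}\Bigl(1+\frac{1-c^2}{w}\Bigr)^{-(p+1)/2},\qquad v>1,\ w>0. \tag{17}$$

By symmetry, the order of the two spikes is an independent fair coin.

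Let $c'=c+\Delta$ with $\Delta>0$ small, and let $\ell=\log(f_c/f_{c'})$. By (17), $\ell$ is $C\Delta$-Lipschitz in $(\log v,\log w)$, and $|\ell|\le C\Delta\{1+\log v+\log^+(1/w)\}$. For a constant $B$ to be chosen, put

$$\rho=(B\Delta)^2,\qquad\bar\ell(v,w)=\ell(v\wedge\rho^{-1},\,w\vee\rho).$$

Then $\sup|\bar\ell|\to0$ as $\Delta\to0$. Let $Q$ be the law of $(Y_0,W)$ whose density with respect to $P_{c'}$ is proportional to $e^{\bar\ell}$. This is a Doob transform of $P_{c'}$.

We check that $Q\in\mathcal M(c')$. Between spikes, the martingale $H_s=E_{c'}(e^{\bar\ell}\mid\mathcal F_s)$ is a solution of the backward heat equation, evaluated at the coordinates that have not yet reached zero. By Girsanov's theorem, under $Q$ the noise correlation is still $c'$ and the drift is $R\nabla H/H$.

If one $T_i$ is delayed by $\sigma$, then $\log v$ changes by at most $\log(1+\sigma)$. The quantity

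$$\log(w\vee\rho)=\log(|T_1-T_2|\vee\rho v)-\log v$$

changes by at most $2\log(1+\sigma/\rho)$. So $e^{\bar\ell}$ changes by at most $C\Delta\log(1+\sigma/\rho)$. Raising one coordinate by $x$, with the noise path fixed, delays only that neuron's spike. The delay satisfies $P(\sigma>z)\le x/\sqrt z$, and hence

$$E\log(1+\sigma/\rho)\le\int_0^\infty\frac{x\,dz}{\sqrt z\,(\rho+z)}=\frac{\pi x}{\sqrt\rho}.$$

The drift is therefore bounded by $C\Delta/\sqrt\rho=C/B$, which is at most $K$ for large $B$. Further, $dQ/dP_{c'}\to1$ uniformly, and $\bar\Lambda$ under $P_{c'}$ is positive and continuous in $c'$. Thus $P_c\in\mathcal M(c)$ and $Q\in\mathcal M(c')$ when $\lambda_0$ and $\Delta$ are small.

Under $Q$ the order of the spikes is again an independent fair coin, and $(v,w)$ has density proportional to $f_ce^{\bar\ell-\ell}$. We have

$$|\bar\ell-\ell|\le C\Delta\{\log^+(\rho v)+\log^+(\rho/w)\},\qquad P_c(v>x)+P_c(w<1/x)\le Cx^{-p/2}.$$

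It follows that $E_c(e^{\bar\ell-\ell}-1)^2\le C\Delta^2\rho^{p/2}\le C\Delta^{2+p}$. The chi-squared divergence between the two laws of the spike times in one trial is therefore at most $C\Delta^{2+p}$.

Take $\Delta=\varepsilon r_n(c)$ with $\varepsilon$ small. The laws of $n$ trials are then within $1/2$ in total variation, and the assertion follows from the two-point testing bound. ∎

**Proof of Theorem 4.** Take $t_1\in(s,t)$ with $t-t_1<\theta/2$. For every $B\in\mathcal F_{t_1}$ of positive probability, the process after $t_1$ satisfies conditions (I) and (II) under $P(\cdot\mid B)$, with the same constants. By Theorem 1, $\delta^{-a}P(A(t,\delta)\mid\mathcal F_{t_1})$ is therefore Cauchy in $L^\infty$ as $\delta\to0$. Call its limit $\Lambda^*$. The positivity statement of Theorem 1, applied with $B=\{\Lambda^*=0\}$, shows that $\Lambda^*>0$ almost surely on $\{Y_{t_1}\in(0,1)^k\}$.

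Let $\Omega_1$ be the event that no neuron in $S$ spikes in $[t_1,t)$. For $\delta<\theta/2$, the refractory period gives $A(t,\delta)\subseteq\Omega_1$. The $\sigma$-fields $\mathcal H^S_t$ and $\mathcal H^S_{t_1}$ have the same trace on $\Omega_1$. Thus

$$\delta^{-a}P(A(t,\delta)\mid\mathcal H^S_t)\ \longrightarrow\ 1_{\Omega_1}\frac{E(\Lambda^*\mid\mathcal H^S_{t_1})}{P(\Omega_1\mid\mathcal H^S_{t_1})} .$$

The limit is almost surely positive on $\Omega_1\cap\{Y_{t_1}\in(0,1)^k\}$. Letting $t_1\uparrow t$ along a sequence, it is almost surely positive on $\{Y_t\in(0,1)^k\}$. Being $\mathcal H^S_t$-measurable, it is almost surely positive on $B_S$. Finally, $B_S\subseteq B_\Xi$ almost surely for $\Xi\subseteq S$, so the last assertion follows by inverting (1). ∎

**Proof of Theorem 5.** Let $X=Z-D$, and consider the rescaled increments $\xi(u)=(X_{s+ru}-X_s)/\sqrt r$ for $u$ in a bounded interval. Two facts hold conditionally on $\mathcal F_s$, uniformly in $s$ and in the past.

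(i) For $\tau\le r\le1$, $P(\sup|\xi|>x\mid\mathcal F_s)\le Ce^{-\kappa x}$. This is Bernstein's inequality for martingales with bounded jumps.

(ii) As $r\to0$ and $\tau/r\to0$, the Prokhorov distance between the law of $\xi$ and that of $\operatorname{diag}(\sigma_s)W$ tends to zero. This follows from the martingale central limit theorem [Ethier and Kurtz (1986), Theorem 7.1.4] by passing to subsequences along which $\sigma_s$ converges.

Positive diagonal matrices preserve $\mathcal O$, so the bounds of Lemma 2 apply to $\operatorname{diag}(\sigma_s)W$, uniformly in $\sigma_s$. Fix a small $\eta>0$. We examine the process at the times $t-r_j$, where $r_j=r_0L^{-j}$ and $L$ is large. Call an event *negligible* if its probability is $o(\delta^N)$ for every $N$.

*Upper bound.* This part needs only $\tau\le\delta$. Let $\Phi(z)=(1+|z|)^{-2a-1}$ and $z'=z+\xi(1-1/L)$. We claim that, for all $z\in\bar{\mathcal O}$,

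$$E\bigl[\Phi(\sqrt L\,z');\ z+\xi\in\bar{\mathcal O}\text{ on }[0,1-1/L]\bigm|\mathcal F_s\bigr]\le C_0L^{-a}\Phi(z). \tag{18}$$

Here $C_0$ does not depend on $L$, while $r$ and $\tau/r$ must be small depending on $L$.

On $\{|z'|>1\}$ we have $\Phi(\sqrt Lz')\le CL^{-a}\Phi(z)(1+\sup|\xi|)^{2a+1}$, and (i) gives the required bound. If $|z|$ exceeds a constant depending on $L$, then (i) also gives $P(|z'|\le1\mid\mathcal F_s)\le L^{-a}\Phi(z)$.

It remains to treat $\{|z'|\le1\}$ for bounded $z$. For the Brownian limit, apply Lemma 2 to the indicator of the unit ball and rescale. The probability of staying in $\bar{\mathcal O}$ and ending with $|z'|\le x$ is then at most $Cx^{2a}e^{-\kappa|z|^2}$ for $x\le1$. Integrating, the Brownian contribution is at most $CL^{-a}e^{-\kappa|z|^2}$. The functional involved is bounded and upper semicontinuous in $(z,\xi)$, so (ii) completes the proof of (18).

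Choose $L$ with $C_0\le L^\eta$. Take $r_0=\delta^\eta$, and choose $n$ with $\delta^{1-2\eta}\le r_n<L\delta^{1-2\eta}$. Put

$$\tilde X_u=Y_{t-r_0}+2\delta^{1/2-\eta}\mathbf 1+X_u-X_{t-r_0}.$$

Outside a negligible event, the following hold:

- $\sup|D|\le\delta^{1/2-\eta}$;
- $X$ oscillates by at most $1/4$ on $[t-r_0,t+\delta]$;
- $X$ oscillates by at most $\delta^{-\eta}\sqrt{r_n}$ on $[t-r_n,t+\delta]$.

If $A(t,\delta)$ also occurs, then each neuron in $S$ is near threshold from $t-r_0$ until its spike in the bin, since otherwise $Z^i$ would have to fall by 1. Consequently the event

$$B=\bigl\{\tilde X\in\bar{\mathcal O}\text{ on }[t-r_0,t-r_n],\ \ |\tilde X_{t-r_n}|\le C\delta^{-\eta}\sqrt{r_n}\bigr\}$$

occurs. Iterating (18) and using Markov's inequality,

$$P(B)\le C\delta^{-(2a+1)\eta}(r_n/r_0)^{a-\eta}\le\delta^{a-C\eta} \tag{19}$$

for small $\delta$, where the last constant does not depend on $\eta$ or $L$.

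*Lower bound.* Let $z\in[1,2]^k$ and let $L$ be large. By Lemma 2 for indicators of boxes, the Brownian limit stays in $\mathcal O$ and ends with $\sqrt Lz'\in(1,2)^k$ with probability at least $4\kappa_0L^{-a}$, where $\kappa_0$ does not depend on $L$. By compactness there is $x_L>0$ such that the probability is still at least $2\kappa_0L^{-a}$ when the path must stay in $(x_L,1/x_L)^k$. This event is open, so by (ii) it has conditional probability at least $\kappa_0L^{-a}$ for $z+\xi$ itself. Choose $L$ with $\kappa_0\ge L^{-\eta}$. Then choose a fixed small $r_0$ with $\sqrt{r_0}<x_L/2$.

With $s$ as in condition (IV), now put $\tilde X_u=Y_s+X_u-X_s$. With probability bounded below, $\tilde X$ stays in a fixed compact subset of $(0,1)^k$ on $[s,t-r_0]$ and ends in $\sqrt{r_0}\,[1,2]^k$. To see this, divide the interval into a fixed number of short pieces and use (ii) on each to follow the segment from $Y_s$ to $\frac32\sqrt{r_0}\,\mathbf 1$.

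Next take $n$ steps of the kind just described, where $\delta\le r_n<L\delta$. They all succeed with conditional probability at least $L^{-(a+\eta)n}\ge\delta^{a+\eta}$.

By (ii) once more, the following has conditional probability bounded below by a constant depending on $L$. Every coordinate of $\tilde X$ stays above $\sqrt\delta/2$ until $t$, stays below $3\sqrt{L\delta}$ until $t+\delta/2$, and is below $-\sqrt\delta$ at $t+\delta/2$.

Since $\tau\le\delta^{1+\varepsilon}$, we have $\sup|D|=o(\sqrt\delta)$ outside a negligible event. Each $Y^i$ then stays within $o(\sqrt\delta)$ of $\tilde X^i$ until its first spike after $s$, and that spike falls in the bin. Thus $P(A(t,\delta))\ge\delta^{a+2\eta}$ for small $\delta$. Letting $\eta\to0$ in both bounds proves the theorem. ∎

**Proof of Theorem 6.** Suppose first that $\tau^N\le\delta\le\tau$. Events whose probability is smaller than every power of $\tau$ may then be ignored.

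For the upper bound, use the event $B$ in (19), constructed with $\tau$ in place of $\delta$. It belongs to $\mathcal F_{t-\tau}$. Let $\tilde Y$ solve the linear equation (8) from $Y_{t-\tau}$, without threshold. Outside a negligible event, $\sup|I|\le\tau^{-1/2-\eta}$, and $A(t,\delta)$ implies both $B$ and

$$|\tilde Y_t|=|Y_t|\le C\delta\tau^{-1/2-\eta}.$$

Given $\mathcal F_{t-\tau}$, the vector $\tilde Y_t$ is Gaussian with covariance at least $\kappa\tau$ times the identity. Hence $P(A(t,\delta))\le(\delta/\tau)^k\tau^{a-C\eta}$.

For the lower bound, let $G_r$ be the event that

$$Y_{t-r}\in\sqrt r\,[1/2,3]^k\qquad\text{and}\qquad\tau|I_{t-r}|\le\sqrt r/4 .$$

Run the lower-bound construction of Theorem 5 with $\tau^{1-\eta}$ in place of $\delta$, omitting its last step. This gives $P(G_r)\ge\tau^{a+2\eta}$ for some $r\in[\tau^{1-\eta},L\tau^{1-\eta})$.

We claim that $P(G_{r/2}\mid\mathcal F_{t-r})\ge\kappa$ on $G_r$, uniformly for small $r\ge2\tau$. The term $\mu^i-g_iY^i$ contributes only $O(r)=o(\sqrt r)$. As $\tau/r\to0$, the path near threshold is

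$$Y_{t-r+u}=Y_{t-r}+(1-e^{-u/\tau})\tau I_{t-r}+W_{t-r+u}-W_{t-r}+o_P(\sqrt r),$$

and $\tau I_{t-r/2}=o_P(\sqrt r)$. The sum of the first two terms stays in $\sqrt r\,[1/4,13/4]^k$, so the claim follows from the support of Brownian motion. When $\tau/r$ is bounded below, the rescaled current has as its support all continuous paths from its starting value, and the claim follows by compactness.

After $\eta\log_2(1/\tau)+O(1)$ halvings, we obtain $P(G_r)\ge\tau^{a+C\eta}$ for some $r\in[\tau,2\tau)$. Start $\tilde Y$ from $Y_{t-r}$ on this event. The pair $(\tilde Y_t/\sqrt\tau,\sqrt\tau I_t)$ has a conditional Gaussian density that is bounded below on compact sets. It therefore falls in

$$(0,\delta/2\tau)^k\times[-3,-2]^k$$

with conditional probability at least $\kappa(\delta/\tau)^k$.

Given this pair, $\sqrt\tau I$ is a Gaussian process whose support consists of all continuous paths satisfying the linear constraints imposed. Among these are paths for which $\sqrt\tau I^i<-1$ on $[t-\kappa\tau,t+\tau]$ for all $i$, while $\tilde Y/\sqrt\tau$ remains in $(\kappa,C)^k$ on $[t-r,t-\kappa\tau]$. These requirements are open, the rescaled initial and terminal values range over a compact set, and the rescaled drift tends to zero with $\tau$. Their conditional probability is therefore bounded below.

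On this event each $Y^i$ is positive until $t$ and then falls at speed at least $\tau^{-1/2}/2$, so it reaches zero within the bin. Thus $P(A(t,\delta))\ge(\delta/\tau)^k\tau^{a+C\eta}$. Letting $\eta\to0$ settles the case $\delta\le\tau$.

For $\delta\ge\tau$, the upper bound was proved with Theorem 5. The lower bound follows from Theorem 5 if $\tau\le\delta^{1+\varepsilon}$. Otherwise,

$$P(A(t,\delta))\ge P(A(t,\tau))=\tau^{a+o(1)}\ge\delta^{(1+\varepsilon)a+o(1)},$$

and $\varepsilon$ is arbitrary. The statement about $\zeta_S$ follows by inverting (1). ∎
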